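\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\He}{D_{\mathrm{He}}}
\newcommand{\E}{\mathbb{E}}

\title{On Value Discrepancy of Imitation Learning\\ across Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching the expert's discounted state-action distribution, as GAIL does, gives a value discrepancy linear in the horizon. This guarantee uses the same discount factor for matching and for evaluation. We ask how many discount factors must be matched for it to hold at every horizon up to $H$. One is not enough. We determine how the discrepancy at one discount factor propagates to another, and find that a constant-factor change of horizon, in either direction, restores the compounding errors of behavioral cloning. With the best $k$ discount factors, a total variation error is amplified by $1+He^{-\pi\sqrt{k}}$, up to factors polynomial in $k$. Compounding therefore disappears at about $(\log H)^2/\pi^2$ discount factors. For the Jensen--Shannon divergence the threshold is half as large, and it also governs the minimax sample complexity. Finally, for undiscounted $T$-step returns, matching at all discount factors improves on behavioral cloning by a factor of exactly $\Theta(\log T)$.
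\end{abstract}

\section{Introduction}

In a sequential task, a small error in each decision can cause a large loss of value. Behavioral cloning (BC) fits the expert's actions state by state, and its loss can be quadratic in the horizon \citep{ross}. Generative adversarial imitation learning (GAIL) fits the expert's discounted state-action distribution instead \citep{ho}. \citet{xu19} compared the two by tracing how discrepancy propagates from policies to distributions to values. They showed that the training error is multiplied by $(1-\gamma)^{-2}$ for BC and by only $(1-\gamma)^{-1}$ for GAIL.

The discount factor $\gamma$ has two roles in that comparison. It defines the distribution that is matched, and it defines the value by which the imitator is judged. An imitator who does not know the reward usually does not know the second discount factor either. Under exact matching this is harmless, because the distribution at a single $\gamma$ determines the policy on all visited states \citep{syed}. Under approximate matching it raises a question:
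\begin{quote}
\emph{At how many discount factors must an imitator match the expert in order to avoid compounding errors at every horizon up to $H$?}
\end{quote}
One might expect the answer to be one (match at the longest horizon) or $\log_2H$ (match at horizons $2,4,8,\dots$). We prove that it is of order $\log^2H$ and identify the constant at the threshold. We also determine what is lost with fewer discount factors. Table~\ref{tab} lists the results, each of which consists of an upper and a lower bound.

\begin{table}[ht]
\caption{Order of the worst-case value discrepancy for a small matching error $\epsilon$. In the first four rows $H=1/(1-\gamma)$ and $\alpha$ is fixed. The fifth row gives the best coefficient of $\epsilon/(1-\beta)$ that is valid for all such $\beta$, up to factors polynomial in $k$.}
\label{tab}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}llll@{}}
\toprule
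Matched at & Evaluated at & $\TV\le\epsilon$ & $\sqrt{\JS}\le\epsilon$\\
\midrule
$\gamma$ & $\gamma$ \citep{xu19} & $H\epsilon$ & $H\epsilon$\\
\midrule
$\gamma$ & $\gamma^\alpha$, $\alpha>1$ & $H^2\epsilon$ & $H^{3/2}\epsilon$\\
$\gamma$ & $\gamma^\alpha$, $1/2<\alpha<1$ & $H(H\epsilon)^\alpha$ & $H^{3/2}\epsilon$\\
$\gamma$ & $\gamma^\alpha$, $\alpha<1/2$ & $H(H\epsilon)^\alpha$ & $H(H\epsilon^2)^\alpha$\\
best $k$ factors & all $\beta\le1-1/H$ & $\frac{\epsilon}{1-\beta}\bigl(1+He^{-\pi\sqrt k}\bigr)$ & $\frac{\epsilon}{1-\beta}\bigl(1+\sqrt He^{-\pi\sqrt{k/2}}\bigr)$\\
all factors & $T$ undiscounted steps & $T^2\epsilon/\log T$ & $T^{3/2}\epsilon/\log T$\\
\bottomrule
\end{tabular}}
\end{table}

Sections~\ref{sec:bg} and~\ref{sec:rel} give the setting and earlier work. Section~\ref{sec:frame} proves two lemmas that are used throughout. Sections~\ref{sec:one}, \ref{sec:many} and~\ref{sec:all} treat matching at one, several and all discount factors. The longer proofs are in the appendices.

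\section{Background}\label{sec:bg}

\subsection{Preliminaries}

\textbf{Markov decision process.} An \emph{instance} is a finite Markov decision process (MDP) with an initial distribution and two stationary policies, the imitator $\pi$ and the expert $\pi_E$. Rewards $r(s,a)$ lie in $[0,1]$. Let $\mu_t^\pi$ be the law of $(s_t,a_t)$ under $\pi$. For $\gamma\in(0,1)$, the horizon, the state-action distribution and the value are
\[
H_\gamma=\frac1{1-\gamma},\qquad
\rho_\pi^\gamma=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_t^\pi,\qquad
V_\gamma^\pi=H_\gamma\langle r,\rho_\pi^\gamma\rangle .
\]
The state marginal of $\rho_\pi^\gamma$ is $d_\pi^\gamma$. The undiscounted return is $J_T^\pi=\sum_{t<T}\langle r,\mu_t^\pi\rangle$.

\textbf{Divergences.} We use $\TV(P,Q)=\frac12\|P-Q\|_1$, $\He^2(P,Q)=1-\sum\sqrt{PQ}$ and
\[
\JS(P,Q)=\tfrac12\KL\bigl(P,\tfrac{P+Q}2\bigr)+\tfrac12\KL\bigl(Q,\tfrac{P+Q}2\bigr).
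\]
With $\Delta=\sum(P-Q)^2/(P+Q)$, the following inequalities are standard \citep{topsoe,tsybakov}:
\begin{equation}\label{eq:div}
\tfrac14\Delta\le\JS\le\tfrac12\Delta,\qquad
\tfrac12\He^2\le\JS\le2\He^2,\qquad \TV^2\le2\He^2 .
\end{equation}

\textbf{Conventions.} Logarithms are natural and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. In numerical expressions $\pi$ is $3.14\ldots$.

\subsection{Behavioral Cloning and Distribution Matching}

Given pairs drawn from $\rho_{\pi_E}^\gamma$, BC maximizes $\sum_i\log\pi(a_i|s_i)$ over a policy class. GAIL with an optimal discriminator minimizes the Jensen--Shannon divergence between $\rho_\pi^\gamma$ and $\rho_{\pi_E}^\gamma$. We treat this objective together with total variation, using an index $p\in\{1,2\}$:
\[
D_1(\gamma)=\TV(\rho_\pi^\gamma,\rho_{\pi_E}^\gamma),\qquad
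D_2(\gamma)=\sqrt{\JS(\rho_\pi^\gamma,\rho_{\pi_E}^\gamma)} .
\]
The linear guarantee of \citet[Theorem 6.1]{xu19} comes from
\begin{equation}\label{eq:xu}
\max_r\bigl|V_\gamma^\pi-V_\gamma^{\pi_E}\bigr|=H_\gamma D_1(\gamma),\qquad D_1(\gamma)\le\sqrt2\,D_2(\gamma).
\end{equation}
By the identity in Eq.~\eqref{eq:xu}, bounding the value discrepancy at another discount factor $\beta$, for all rewards, is the same as bounding $D_1(\beta)$.

\section{Related Work}\label{sec:rel}

The linear bound of \citet{xu19} was extended to other $f$-divergences by \citet{xu20}. Later work obtained minimax rates \citep{rajaraman}, tight bounds for moment matching \citep{swamy}, a sharp Hellinger analysis of BC \citep{fbm}, and fast rates under regularization \citep{zhou}. These results train and evaluate at one horizon. Our BC bound in Theorem~\ref{thm:one-sample} follows the approach of \citet{fbm}.

The effect of changing the discount factor is usually bounded by an additive bias \citep{petrik,jiang}; see \citet{feinberg} for recent Lipschitz estimates. The closest result in imitation learning is Theorem~1 of \citet{ahn}. For training at $\gamma$ and evaluation at $\beta\ge\gamma$, its bound on the normalized value discrepancy contains the term $2(H_\beta-H_\gamma)$, which does not vanish with the training error. Our bounds vanish with the error, cover both directions, and are matched by lower bounds. \citet{jarboui} improve GAIL empirically by reweighting time. \citet{fedus} learn values at many discount factors, and \citet{tang} expand the value at one discount factor around another. We know of no earlier bound on the number of discount factors that imitation requires.

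Our analytic tools are classical. The averaging argument in Lemma~\ref{lem:lower} is from \citet{newman}, and rates of the form $e^{-c\sqrt k}$ are typical of rational and sinc approximation \citep{stenger}. Lemma~\ref{lem:cos} adapts Bernstein's sampling argument for functions of exponential type \citep{boas}. The upper bound in Section~\ref{sec:all} uses the polynomial method of Karamata and Freud, where logarithmic remainders are familiar \citep{korevaar}. Polynomials have been encoded in MDP values before \citep{lehrer,grand}. Here we must also keep the entire state-action distributions of the two policies close.

\section{Discrepancy Analysis across Discount Factors}\label{sec:frame}

We first propagate discrepancy backwards, from distributions to trajectories. Let $\tau_t$ be the total variation between the laws of $(s_0,a_0,\dots,s_t,a_t)$ under $\pi$ and $\pi_E$. This sequence is nondecreasing, and $\TV(\mu_t^\pi,\mu_t^{\pi_E})\le\tau_t\le1$.

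\begin{lem}\label{lem:back}
For every instance, $\gamma\in(0,1)$ and $p\in\{1,2\}$,
\[
(1-\gamma)\sum_{t\ge0}\gamma^t\tau_t^p\le2H_\gamma D_p(\gamma)^p .
\]
\end{lem}

\begin{proof}
We drop the superscript $\gamma$. For any policy $\pi'$ and function $e\ge0$ on states,
\begin{equation}\label{eq:sum}
(1-\gamma)\sum_t\gamma^t\sum_{u\le t}\E_{\pi'}[e(s_u)]=H_\gamma\,\E_{s\sim d_{\pi'}}[e(s)].
\end{equation}
For $p=1$, take $e(s)=\TV(\pi(\cdot|s),\pi_E(\cdot|s))$. Coupling the policies until they first disagree gives $\tau_t\le\sum_{u\le t}\E_{\pi_E}[e(s_u)]$. Moreover,
\[
\E_{d_{\pi_E}}[e]=\TV(\rho_{\pi_E},d_{\pi_E}\pi)\le\TV(\rho_{\pi_E},\rho_\pi)+\TV(d_\pi,d_{\pi_E})\le2D_1(\gamma).
\]

For $p=2$, let $\bar\rho=(\rho_\pi+\rho_{\pi_E})/2$, and let $\bar\pi$ be its conditional law of the action given the state. Let $K_t$ and $K_t'$ be the KL divergences of the trajectory laws of $\pi$ and $\pi_E$, up to time $t$, from that of $\bar\pi$. The triangle inequality and Pinsker's inequality give $\tau_t^2\le K_t+K_t'$. By Eq.~\eqref{eq:sum} and two uses of the chain rule,
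\[
(1-\gamma)\sum_t\gamma^tK_t=H_\gamma\,\E_{d_\pi}\bigl[\KL(\pi(\cdot|s),\bar\pi(\cdot|s))\bigr]\le H_\gamma\KL(\rho_\pi,\bar\rho).
\]
Adding the same bound for $K_t'$ proves the claim.
\end{proof}

The next lemma gives all our lower bounds. The two policies differ at a single step, whose time is random. Deviations made at different times lead to the same absorbing states, where they can cancel under one discount factor and not under another. For a power series $f(z)=\sum_tf_tz^t$, write $\|f\|=\sum_t|f_t|$ and $\bar f(z)=\sum_t|f_t|z^t$.

\begin{lem}\label{lem:real}
Let $f$ be a real polynomial with $\|f\|\le1$, and let $b\in[0,1]$. There is an instance such that, for all $\gamma\in(0,1)$ and $p\in\{1,2\}$,
\[
D_1(\gamma)\ge\frac b2\,\gamma|f(\gamma)|,\qquad
D_p(\gamma)^p\le\frac{b^p}2\Bigl[(1-\gamma)\bar f(\gamma)+|f(\gamma)|^p\Bigr].
\]
For some reward, $J_T^\pi-J_T^{\pi_E}=\frac b2\sum_tf_t\,(T-1-t)_+$. If $b=1$, both policies are deterministic.
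\end{lem}

\begin{proof}
There are two actions $a=\pm1$ and two absorbing states $o_{\pm1}$. For each $t$ with $f_t\ne0$, the process starts with probability $|f_t|/2$ on a separate deterministic path that reaches a decision state $x_t$ at time $t$. The remaining initial mass, at least $1/2$, is split equally between $o_{1}$ and $o_{-1}$. At $x_t$, action $a$ leads to $o_a$. The imitator takes it with probability $(1+ab\operatorname{sgn}f_t)/2$ and the expert with probability $(1-ab\operatorname{sgn}f_t)/2$. Elsewhere both take action $1$.

The two state-action distributions differ only at the following pairs.
\begin{itemize}
\item At $(x_t,a)$ their difference is $ab(1-\gamma)\gamma^tf_t/2$ and their sum is $(1-\gamma)\gamma^t|f_t|/2$.
\item At $(o_a,1)$ their difference is $ab\gamma f(\gamma)/2$ and their sum is at least $1/2$.
\end{itemize}
Hence $D_1(\gamma)=\frac b2[(1-\gamma)\bar f(\gamma)+\gamma|f(\gamma)|]$ and $\Delta\le b^2[(1-\gamma)\bar f(\gamma)+f(\gamma)^2]$. Now use Eq.~\eqref{eq:div}. For the return, take the reward to be the indicator of $o_1$.
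\end{proof}

We also use the \emph{trivial instance}. It has one state and two actions, and the two policies choose the first action with probabilities $(1\pm\epsilon)/2$. It satisfies $D_2(\gamma)\le D_1(\gamma)=\epsilon$ for every $\gamma$.

\section{Matching at One Discount Factor}\label{sec:one}

Fix a matched factor $\gamma$ and an evaluation factor $\beta$, both in $[1/2,1)$. Put
\[
\alpha=\frac{\log\beta}{\log\gamma},\qquad\theta=\min\{1,|\alpha-1|\},\qquad C_\alpha=1+|2\alpha-1|^{-1/2}.
\]
For long horizons, $\alpha\approx H_\gamma/H_\beta$.

\subsection{Horizon Dependency}

\begin{thm}\label{thm:one}
For $\epsilon\in(0,1]$, let $\omega_p(\epsilon)$ be the supremum of $D_1(\beta)$ over instances with $D_p(\gamma)\le\epsilon$, and let $\eta=\min\{H_\gamma\epsilon^p,1/2\}$. Then
\[
\omega_1(\epsilon)\asymp\epsilon+|\eta^\alpha-\eta|,
\]
and for $\alpha\neq1/2$,
\[
c\bigl(\epsilon+\theta\eta^{\min\{\alpha,1/2\}}\bigr)\le\omega_2(\epsilon)\le C\bigl(\epsilon+C_\alpha\theta\eta^{\min\{\alpha,1/2\}}\bigr).
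\]
\end{thm}

The proof is in Appendix~\ref{app:one}. At $\beta=\gamma$ we have $\omega_1(\epsilon)=\epsilon$. For every $\beta<\gamma$, however close, $\omega_1(\epsilon)\asymp H_\gamma\epsilon$ once $\epsilon$ is small enough. The value discrepancy is then of order $H_\beta H_\gamma\epsilon$, even though the evaluation horizon is \emph{shorter} than the training horizon. For $\beta>\gamma$ no bound linear in $\epsilon$ holds. For the Jensen--Shannon objective, linearity in $\epsilon$ persists for $\beta<\sqrt\gamma$, that is, up to about twice the training horizon, and it fails for $\beta>\sqrt\gamma$.

\subsection{Sample Complexity}

We next show that no other use of the same data avoids this loss. As in \citet{xu19}, demonstrations are independent state-action pairs without time stamps.

\begin{Definition}
Let $\Gamma$ be a finite set of discount factors and $\ell\ge1$ an integer. The learner knows the dynamics and a class $\Pi\ni\pi_E$ of at most $2^\ell$ stationary policies. For each $\gamma\in\Gamma$ it receives $m$ independent draws from $\rho_{\pi_E}^\gamma$, and it outputs any policy $\hat\pi$. For a set $\mathcal B$ of evaluation factors, the minimax risk is
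\[
\mathcal R(\Gamma,\mathcal B)=\sup_{\mathrm{MDP},\,\Pi}\ \inf_{\hat\pi}\ \max_{\pi_E\in\Pi}\ \E\Bigl[\sup_{\beta\in\mathcal B}\max_r\frac{|V_\beta^{\hat\pi}-V_\beta^{\pi_E}|}{H_\beta}\Bigr].
\]
\end{Definition}

The following lemma is a standard application of maximum likelihood and of Assouad's method \citep{tsybakov}.

\begin{lem}\label{lem:stat}
(a) Maximum likelihood over the laws $(\rho_\pi^\gamma)_{\gamma\in\Gamma}$, $\pi\in\Pi$, returns a policy with $\E[\max_{\gamma\in\Gamma}D_2(\gamma)^2]\le4\ell/m$.

(b) If $|\Gamma|\le k$ and some instance has $\max_{\gamma\in\Gamma}D_2(\gamma)^2\le\ell/(16km)$, then $\mathcal R(\Gamma,\{\beta\})\ge D_1(\beta)/4$ for that instance and every $\beta\in(0,1)$.
\end{lem}

\begin{thm}\label{thm:one-sample}
Let $m\ge\ell$. Then $\mathcal R(\{\gamma\},\{\gamma\})\asymp\sqrt{\ell/m}$. For $\alpha\notin\{1/2,1\}$,
\[
c\,\theta\,\Xi\le\mathcal R(\{\gamma\},\{\beta\})\le C\,C_\alpha\,\Xi,\qquad
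\Xi=\min\Bigl\{1,\frac{H_\gamma\ell}m\Bigr\}^{\min\{\alpha,1/2\}},
\]
and BC attains this upper bound.
\end{thm}

Both proofs are in Appendix~\ref{app:one}. BC does not use the dynamics. So for each fixed $\alpha\notin\{1/2,1\}$, unlimited interaction with the environment improves the minimax risk by at most a constant factor.

\section{Matching at Several Discount Factors}\label{sec:many}

Suppose now that the imitator faces one discriminator for each $\gamma$ in a finite set $\Gamma\subset(0,1)$. Throughout this section $H\ge2$.

\subsection{Horizon Dependency}

\begin{Definition}
The amplification factor $\kappa_p(\Gamma,H)$ is the least $\kappa\in[0,\infty]$ such that, for every instance and reward,
\[
\bigl|V_\beta^\pi-V_\beta^{\pi_E}\bigr|\le\kappa\,H_\beta\max_{\gamma\in\Gamma}D_p(\gamma)\qquad\text{whenever }H_\beta\le H .
\]
Let $\kappa_p(k,H)$ be its infimum over $1\le|\Gamma|\le k$. Let $N_p(H,\kappa)$ be the least size of a set $\Gamma$ with $\kappa_p(\Gamma,H)\le\kappa$.
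\end{Definition}

The trivial instance shows that $\kappa_p\ge1$. Our main result is the following.

\begin{thm}\label{thm:many}
Let $p\in\{1,2\}$, $k\ge1$ and $A=H^{1/p}e^{-\pi\sqrt{k/p}}$. Then
\begin{equation}\label{eq:main}
c\,k^{1/p-1}(1+A)\le\kappa_p(k,H)\le Ck^C(1+A).
\end{equation}
Moreover, for each fixed $\kappa\ge18$, as $H\to\infty$,
\begin{equation}\label{eq:count}
(1-o(1))\,\frac{\log^2H}{p\pi^2}\le N_p(H,\kappa)\le\frac{1+o(1)}{1-9/\kappa}\cdot\frac{\log^2H}{p\pi^2}.
\end{equation}
\end{thm}

The theorem rests on two lemmas, proved in Appendix~\ref{app:many}. The first uses a Blaschke product to make the deviations cancel at all factors in $\Gamma$ at once.

\begin{lem}\label{lem:lower}
Suppose $|\Gamma|\le k$ and $A\ge e$. There is a $\beta$ with $H_\beta\le H$ such that, for every $0<\epsilon\le(10kH)^{-1/p}$, some instance has
\[
\max_{\gamma\in\Gamma}D_p(\gamma)\le\epsilon\qquad\text{and}\qquad D_1(\beta)\ge c\,k^{1/p-1}A\,\epsilon .
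\]
\end{lem}

The second constructs $\Gamma$. Lemma~\ref{lem:back} bounds the value discrepancy at complex discount factors. This limits how fast it can oscillate at real ones, so it cannot have a high peak between two nearby matched factors.

\begin{lem}\label{lem:upper}
There is an absolute constant $L_0$ such that, for all $L\ge L_0$ and $\delta\in[1/L,1/2]$, an explicit set $\Gamma$ with horizons at most $2H+1$ satisfies
\[
|\Gamma|\le\frac{(L+C\log L)^2}{(1-\delta)\,p\pi^2},\qquad
\kappa_p(\Gamma,H)\le9\max\bigl\{(2He^{-L})^{1/p},\,1/\delta\bigr\}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The lower bound in Eq.~\eqref{eq:main} follows from Lemma~\ref{lem:lower} if $A\ge e$, and from $\kappa_p\ge1$ otherwise.

For the upper bound, take $L=\pi\sqrt{pk}-C_1\log k$ and $\delta=1/L$ in Lemma~\ref{lem:upper}. For a large absolute $C_1$ and all $k$ above an absolute constant, this gives $|\Gamma|\le k$ and $\kappa_p\le9\max\{2k^{C_1}A,L\}$. For the remaining $k$, use the single factor $\gamma=1-1/H$. Since $\tau_t$ is nondecreasing, Lemma~\ref{lem:back} and Jensen's inequality give, for $\beta\le\gamma$,
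\[
D_1(\beta)\le(1-\beta)\sum_t\beta^t\tau_t\le(1-\gamma)\sum_t\gamma^t\tau_t\le(2H)^{1/p}D_p(\gamma).
\]

If $k\le\log^2H$ factors achieve amplification $\kappa$, then Eq.~\eqref{eq:main} forces $\pi\sqrt{k/p}\ge p^{-1}\log H-O(\log\log H)$. This gives the lower bound in Eq.~\eqref{eq:count}. The upper bound is Lemma~\ref{lem:upper} with $L=\log(2H)$ and $\delta=9/\kappa$.
\end{proof}

Theorem~\ref{thm:many} describes the whole transition from the horizon dependency of BC to that of GAIL. With a fraction $x\in(0,1]$ of the critical number $\log^2H/(p\pi^2)$, the best amplification is $H^{(1-\sqrt x)/p+o(1)}$. Any $O(\log H)$ factors, including the doubling grid, leave an amplification of at least $H^{1/p-o(1)}$. The set that achieves constant amplification becomes denser as the horizon grows. It has order $\log h$ horizons between $h$ and $2h$, for $2\le h\le H/2$.

\subsection{Sample Complexity}

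\begin{thm}\label{thm:many-sample}
Let $m\ge\ell H$ and $A=\sqrt He^{-\pi\sqrt{k/2}}$. Then
\[
\frac ck(1+A)\sqrt{\frac\ell m}\le\inf_{|\Gamma|\le k}\mathcal R\bigl(\Gamma,(0,1-1/H]\bigr)\le Ck^C(1+A)\sqrt{\frac\ell m}.
\]
Some set of $O(\log^2H)$ discount factors has risk at most $C\sqrt{\ell/m}$ for all $m\ge1$.
\end{thm}

\begin{proof}
The upper bounds combine Lemma~\ref{lem:stat}(a) with Theorem~\ref{thm:many} for $p=2$. For the lower bound, put $\epsilon^2=\ell/(16km)\le1/(10kH)$. Apply Lemma~\ref{lem:stat}(b) to the instance of Lemma~\ref{lem:lower} if $A\ge e$, and to the trivial instance otherwise.
\end{proof}

Thus $O(\ell\log^2H/\epsilon^2)$ pairs in total give risk $\epsilon$ at all horizons up to $H$ simultaneously. With $o(\log^2H)$ discount factors, every learner needs at least $\ell H^{1-o(1)}/\epsilon^2$ pairs when $\epsilon$ is small enough.

\section{Matching at All Discount Factors}\label{sec:all}

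Imitators are often scored by their undiscounted return over $T$ steps. Lemma~\ref{lem:back} at the single factor $\gamma=e^{-1/T}$ gives $|J_T^\pi-J_T^{\pi_E}|\le CT^{1+1/p}D_p(\gamma)$. This is the bound one gets by adding up per-step policy errors, as for BC. Matching at every discount factor improves it only by a logarithm.

\begin{thm}\label{thm:all}
For $T\ge2$ and $p\in\{1,2\}$,
\[
\sup\ \frac{|J_T^\pi-J_T^{\pi_E}|}{\sup_{0<\gamma<1}D_p(\gamma)}\ \asymp\ \frac{T^{1+1/p}}{\log T},
\]
where the outer supremum is over all rewards and all instances with nonzero denominator.
\end{thm}

The proof is in Appendix~\ref{app:all}. For large $T$ it gives two deterministic policies whose state-action distributions are within $2/T$ in total variation at every discount factor, and whose $T$-step returns differ by at least $cT/\log T$.

\section{Conclusion}

The linear value discrepancy of distribution matching is specific to the matched discount factor. Extending it to all horizons up to $H$ takes $\Theta(\log^2H)$ discount factors, and no set of discount factors extends it to undiscounted returns.

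The cause is cancellation between time steps, which the discriminator does not observe. If it also observed $t$, the matched total variation would be $(1-\gamma)\sum_t\gamma^t\TV(\mu_t^\pi,\mu_t^{\pi_E})$. That quantity bounds $D_1(\beta)$ within a factor $H_\gamma/H_\beta$ for $\beta\le\gamma$, so the doubling grid would suffice.

Our bounds are worst-case over MDPs whose size may grow with the horizon, and they do not address computation. We have not determined the polynomial factor in Eq.~\eqref{eq:main} or the exact order of $\omega_2$ at $\alpha=1/2$.

\begin{thebibliography}{99}\small
\bibitem[Ahn et~al.(2024)]{ahn} H.-J. Ahn, S.-W. Shim, and B.-J. Lee. Offline imitation learning by controlling the effective planning horizon. arXiv:2401.09728, 2024.
\bibitem[Bernstein(1914)]{bernstein} S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.}, 37, 1914.
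\bibitem[Boas(1954)]{boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem[DeVore and Lorentz(1993)]{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Duffin and Schaeffer(1937)]{duffin} R.~J. Duffin and A.~C. Schaeffer. Some inequalities concerning functions of exponential type. \emph{Bull. Amer. Math. Soc.}, 43, 1937.
\bibitem[Duren(1970)]{duren} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem[Fedus et~al.(2019)]{fedus} W. Fedus, C. Gelada, Y. Bengio, M.~G. Bellemare, and H. Larochelle. Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865, 2019.
\bibitem[Feinberg and He(2026)]{feinberg} E.~A. Feinberg and G. He. Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets. arXiv:2610.39326, 2026.
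\bibitem[Foster et~al.(2024a)]{fbm} D.~J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024a.
\bibitem[Foster et~al.(2024b)]{fhqr} D.~J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \emph{NeurIPS}, 2024b.
\bibitem[Grand-Cl\'ement and Petrik(2023)]{grand} J. Grand-Cl\'ement and M. Petrik. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036, 2023.
\bibitem[Ho and Ermon(2016)]{ho} J. Ho and S. Ermon. Generative adversarial imitation learning. \emph{NeurIPS}, 2016.
\bibitem[Jarboui and Perchet(2021)]{jarboui} F. Jarboui and V. Perchet. A generalised inverse reinforcement learning framework. arXiv:2105.11812, 2021.
\bibitem[Jayram(2009)]{jayram} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.
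\bibitem[Jiang et~al.(2015)]{jiang} N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. \emph{AAMAS}, 2015.
\bibitem[Korevaar(2004)]{korevaar} J. Korevaar. \emph{Tauberian Theory: A Century of Developments}. Springer, 2004.
\bibitem[Lehrer et~al.(2015)]{lehrer} E. Lehrer, E. Solan, and O.~N. Solan. The value functions of Markov decision processes. arXiv:1511.02377, 2015.
\bibitem[Newman(1964)]{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem[Petrik and Scherrer(2008)]{petrik} M. Petrik and B. Scherrer. Biasing approximate dynamic programming with a lower discount factor. \emph{NeurIPS}, 2008.
\bibitem[Rajaraman et~al.(2020)]{rajaraman} N. Rajaraman, L.~F. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
\bibitem[Ross and Bagnell(2010)]{ross} S. Ross and J.~A. Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
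\bibitem[Stenger(1993)]{stenger} F. Stenger. \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer, 1993.
\bibitem[Swamy et~al.(2021)]{swamy} G. Swamy, S. Choudhury, J.~A. Bagnell, and S. Wu. Of moments and matching: A game-theoretic framework for closing the imitation gap. \emph{ICML}, 2021.
\bibitem[Syed et~al.(2008)]{syed} U. Syed, M. Bowling, and R.~E. Schapire. Apprenticeship learning using linear programming. \emph{ICML}, 2008.
\bibitem[Tang et~al.(2021)]{tang} Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansion of discount factors. arXiv:2106.06170, 2021.
\bibitem[Tops{\o}e(2000)]{topsoe} F. Tops{\o}e. Some inequalities for information divergence and related measures of discrimination. \emph{IEEE Trans. Inform. Theory}, 46, 2000.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Xu et~al.(2019)]{xu19} T. Xu, Z. Li, and Y. Yu. On value discrepancy of imitation learning. arXiv:1911.07027, 2019.
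\bibitem[Xu et~al.(2020)]{xu20} T. Xu, Z. Li, and Y. Yu. Error bounds of imitating policies and environments. \emph{NeurIPS}, 2020.
\bibitem[Zhou et~al.(2026)]{zhou} H. Zhou, S. Li, A. Braverman, and W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
\end{thebibliography}

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs for Section~\ref{sec:one}}\label{app:one}

For $x\in(0,1)$, let $t(x)=\lfloor\log x/\log\gamma\rfloor$ and $\tau(x)=\tau_{t(x)}$. The function $\tau$ is nonincreasing. For every $\alpha>0$, the density $\alpha x^{\alpha-1}$ gives the interval $(\gamma^{t+1},\gamma^t]$ mass $(1-\gamma^\alpha)\gamma^{\alpha t}$. Together with Lemma~\ref{lem:back}, this yields
\begin{equation}\label{eq:rep}
\rho_\pi^{\gamma^\alpha}=\int_0^1\alpha x^{\alpha-1}\mu_{t(x)}^\pi\,dx,\qquad
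\int_0^1\tau(x)^p\,dx\le2H_\gamma D_p(\gamma)^p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Upper bounds.} Since $\tau\le1$, Eq.~\eqref{eq:rep} gives $\int\tau^p\le2\eta$ and
\begin{equation}\label{eq:diff}
D_1(\beta)\le D_1(\gamma)+\int_0^1|\alpha x^{\alpha-1}-1|\,\tau(x)\,dx .
\end{equation}

Let $p=1$. The function $\phi(x)=|x^\alpha-x|$ is concave on $[0,1]$ and vanishes at both ends. Its running maximum $\Phi(y)=\max_{x\le y}\phi(x)$ is concave and nondecreasing, and $\int_0^y|\phi'|\le2\Phi(y)$. For $\lambda\in(0,1)$, the set $\{\tau>\lambda\}$ is an interval from $0$ to some $y_\lambda$, and $\int_0^1y_\lambda\,d\lambda\le2\eta$. By Jensen's inequality, the integral in Eq.~\eqref{eq:diff} is at most
\[
\int_0^12\Phi(y_\lambda)\,d\lambda\le2\Phi(2\eta)\le4\Phi(\eta)\le8\phi(\eta).
\]
The last step holds because concavity gives $\phi(\eta)\ge\frac{1-\eta}{1-x}\phi(x)\ge\phi(x)/2$ for $x\le\eta\le1/2$.

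Let $p=2$ and $I=\int\tau^2$. We claim that
\begin{equation}\label{eq:I}
D_1(\beta)\le\int_0^1\alpha x^{\alpha-1}\tau(x)\,dx\le C_\alpha I^{\min\{\alpha,1/2\}} .
\end{equation}
The first inequality follows from Eq.~\eqref{eq:rep}. For the second there are three cases.
\begin{itemize}
\item If $\alpha\ge1$, the density is nondecreasing and $\tau$ is nonincreasing, so the integral is at most $\int\tau\le\sqrt I$.
\item If $1/2<\alpha<1$, Cauchy--Schwarz gives $\alpha\sqrt{I/(2\alpha-1)}$.
\item If $\alpha<1/2$, use $\tau\le1$ on $(0,I)$ and Cauchy--Schwarz on $(I,1)$. This gives $I^\alpha+\alpha I^\alpha/\sqrt{1-2\alpha}$.
\end{itemize}
Eq.~\eqref{eq:I} settles the case $\theta\ge1/4$. If $\theta<1/4$, then
\[
\int_0^1(\alpha x^{\alpha-1}-1)^2dx=\frac{(\alpha-1)^2}{2\alpha-1}\le2\theta^2,
\]
so Eq.~\eqref{eq:diff} gives $D_1(\beta)\le\sqrt2\,\epsilon+2\theta\sqrt\eta$.

\emph{Lower bounds.} The trivial instance gives $\omega_p(\epsilon)\ge\epsilon$. For an integer $n\ge1$, put $x=\gamma^n$ and $f(z)=(z^n-x)/2$. Then $f(\gamma)=0$, $\bar f(\gamma)=x$ and $|f(\beta)|=\phi(x)/2$. Lemma~\ref{lem:real} gives
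\[
D_p(\gamma)^p\le b^px/H_\gamma,\qquad D_1(\beta)\ge b\,\phi(x)/8 .
\]
Because $\gamma\ge1/2$, we can choose $n$ with $x\in(\eta/2,\eta]$. Taking $b=1$ and using concavity, we get $\omega_p(\epsilon)\ge\phi(\eta)/16$. This settles $p=1$. It also settles $p=2$ with $\alpha<1/2$, since then $\phi(\eta)\ge(1-2^{-1/2})\eta^\alpha$.

For $p=2$ and $\alpha>1/2$, choose $x\in(1/4,1/2]$ and $b=\sqrt\eta$. Then $D_2(\gamma)\le\epsilon$ and $\phi(x)\ge\phi(1/2)/2=|2^{1-\alpha}-1|/4\ge\theta/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
(a) Put $Z(\pi)=m\sum_{\gamma\in\Gamma}\He^2(\rho_\pi^\gamma,\rho_{\pi_E}^\gamma)$. The square root of the likelihood ratio of $\pi$ to $\pi_E$ has expectation at most $e^{-Z(\pi)}$. By Markov's inequality, $\Pr(\hat\pi=\pi)\le e^{-Z(\pi)}$. A union bound gives $\Pr(Z(\hat\pi)>\ell\log2+y)\le e^{-y}$, so $\E Z(\hat\pi)\le2\ell$. Now use Eq.~\eqref{eq:div}.

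(b) Take $\ell$ disjoint copies of the MDP and start in a uniformly random copy. Let $\Pi$ consist of the policies that use one of the two policies of the instance in each copy. The loss of any output is the average over copies of the total variation, at $\beta$, within that copy.

Consider two experts that differ only in copy $j$. By Eq.~\eqref{eq:div}, their data laws have squared Hellinger distance at most $km\cdot\frac2\ell\cdot\frac\ell{16km}=\frac18$, and so total variation at most $1/2$. For any output, the two losses in copy $j$ sum to at least $D_1(\beta)$. The two expected losses therefore sum to at least $D_1(\beta)/2$. Averaging over such pairs and over $j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one-sample}]
Both lower bounds follow from Lemma~\ref{lem:stat}(b) and Theorem~\ref{thm:one} with $\epsilon^2=\ell/(16m)$. The upper bound at $\beta=\gamma$ follows from Lemma~\ref{lem:stat}(a) and Eq.~\eqref{eq:xu}.

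BC is maximum likelihood over the laws $d_{\pi_E}^\gamma\pi$, $\pi\in\Pi$. Let $e(s)=\He^2(\hat\pi(\cdot|s),\pi_E(\cdot|s))$. By the argument for Lemma~\ref{lem:stat}(a), the mean of $e$ under $d_{\pi_E}^\gamma$ has expectation at most $2\ell/m$. We use Hellinger subadditivity \citep{jayram,fhqr}: for two laws $P,Q$ of a finite sequence $(X_u)$,
\[
\He^2(P,Q)\le C\,\E_P\sum_u\He^2\bigl(P(X_u\in\cdot\,|X_{<u}),\,Q(X_u\in\cdot\,|X_{<u})\bigr).
\]
It gives $\tau_t^2\le C\sum_{u\le t}\E_{\pi_E}[e(s_u)]$. By Eq.~\eqref{eq:sum}, $\E I\le\min\{1,CH_\gamma\ell/m\}$. Eq.~\eqref{eq:I} and Jensen's inequality finish the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:many}}\label{app:many}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Choice of $\beta$.} Let $B(z)=\prod_{\gamma\in\Gamma}\frac{z-\gamma}{1-\gamma z}$. If $\beta=\tanh(u/2)$ and $\gamma=\tanh(u_\gamma/2)$, then $B(\beta)=\prod_\gamma\tanh((u-u_\gamma)/2)$. The function $\log|\tanh(u/2)|$ is negative, and its integral over $\mathbb R$ is $-4\sum_{j\ge0}(2j+1)^{-2}=-\pi^2/2$.

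Put $\lambda=\pi\sqrt{pk}$. The average of $u/p+\log|B(\beta)|$ over $u\in[\log H-\lambda,\log H]$ is at least
\[
\frac{\log H}p-\frac\lambda{2p}-\frac{k\pi^2}{2\lambda}=\log A .
\]
Fix $u$ in this interval with $e^{u/p}|B(\beta)|\ge A$. Then $u\ge p\log A\ge1$ and $H_\beta=(1+e^u)/2\le H$.

\emph{Choice of the polynomial.} Let
\[
g(z)=B(z)\,\frac{1-\beta^2}{(1-\beta z)^2}.
\]
On the unit circle $|g|$ is the Poisson kernel, which has mean $1$. Hence $|g_t|\le1$ for all $t$.

Hardy's inequality states that a function $\varphi$ holomorphic near the closed unit disc has $\sum_t|\varphi_t|/(t+1)$ at most $\pi$ times the mean of $|\varphi|$ on the circle \citep{duren}. The mean of $|B'|$ is $|\Gamma|$, so $\|B\|\le1+\pi k\le5k$. The second factor of $g$ has nonnegative coefficients with sum $e^u$. Since $\|\cdot\|$ is submultiplicative, $\|g\|\le5ke^u$. Finally,
\[
\beta|g(\beta)|=\tfrac12|B(\beta)|\sinh u\ge\tfrac15|B(\beta)|e^u .
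\]

Write $g=\tilde g\prod_\gamma(z-\gamma)$, where $\tilde g$ is holomorphic near the closed disc. Truncating the Taylor series of $\tilde g$ gives real polynomials that vanish on $\Gamma$ and converge to $g$ in $\|\cdot\|$. One of them, $q$, satisfies
\[
\max_t|q_t|\le2,\qquad\|q\|\le W:=10ke^u,\qquad\beta|q(\beta)|\ge|B(\beta)|e^u/10 .
\]

\emph{The instance.} Apply Lemma~\ref{lem:real} with $f=q/W$ and $b=W^{1/p}\epsilon\le1$. For $\gamma\in\Gamma$ we have $f(\gamma)=0$ and $(1-\gamma)\bar f(\gamma)\le2/W$, so $D_p(\gamma)\le\epsilon$. At $\beta$,
\[
D_1(\beta)\ge\frac{b\,\beta|q(\beta)|}{2W}\ge\frac\epsilon{20}(10k)^{1/p-1}e^{u/p}|B(\beta)|\ge c\,k^{1/p-1}A\,\epsilon.\qedhere
\]
\end{proof}

For the upper bound we need to know that an analytic function cannot fall quickly from its maximum. Let $\Sigma=\{w\in\mathbb C:|\operatorname{Im}w|<\pi/2\}$.

\setcounter{lem}{0}
\renewcommand{\thelem}{B.\arabic{lem}}
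\begin{lem}\label{lem:cos}
Let $g$ be holomorphic on $\Sigma$ and real on $\mathbb R$, with $\sup_{\mathbb R}|g|=g(0)=1$ and $|g(x+iv)|\le Ke^{-|x|}/\cos^2v$. Let $\sigma\ge2$ and $\xi=K\sigma^2e^{-\pi\sigma/2}$. Then
\[
g(x)\ge\cos(\sigma x)-C\sqrt\xi\qquad\text{for real }x\text{ with }|x|\le\pi/(2\sigma).
\]
\end{lem}

\begin{proof}
We may assume $\xi\le1$. Put $v=\pi/2-1/\sigma\ge1$, so that $\cos v\ge1/(2\sigma)$. Shifting the contour in $\hat g(y)=\int g(x)e^{-ixy}dx$ to $\operatorname{Im}w=-v\operatorname{sgn}y$ gives $|\hat g(y)|\le8K\sigma^2e^{-v|y|}$. By Fourier inversion, the function
\[
g_\sigma(x)=\frac1{2\pi}\int_{-\sigma}^\sigma\hat g(y)e^{ixy}dy
\]
differs from $g$ on $\mathbb R$ by at most $(8e/\pi)\xi\le7\xi$. So $q=g_\sigma/(1+7\xi)$ is entire of exponential type at most $\sigma$, and it is real and bounded by $1$ on $\mathbb R$. Also $|q-g|\le14\xi$ on $\mathbb R$.

Every such function satisfies $(q')^2+\sigma^2q^2\le\sigma^2$ on $\mathbb R$ \citep{duffin}. Therefore $\arccos q$ is $\sigma$-Lipschitz. Since $q(0)\ge1-14\xi$, we obtain $\arccos q(x)\le\sigma|x|+C\sqrt\xi$. The cosine is decreasing and $1$-Lipschitz on $[0,\pi]$, and the claim follows.
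\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{Step 1: the discount factors.} Let $h=\max\{1,2He^{-L}\}$. For $w\in\Sigma$ define
\[
\zeta(w)=\frac1{2H}+\frac{e^{-w}}h,\qquad z(w)=e^{-\zeta(w)} .
\]
On $\mathbb R$ the map $z$ is increasing. If $H_\beta\le H$, then $-\log\beta\ge1/H$, so $\beta=z(u)$ for some real $u\le\log(2H/h)\le L$.

Put $L'=L+2\log L$ and $\sigma(u)=\frac2\pi(u/p+6\log L)$. Define nodes $0=u_0<u_1<\dots<u_n$ by
\begin{equation}\label{eq:nodes}
\int_{u_j}^{u_{j+1}}\sigma(u+1)\,du=\pi(1-\delta),
\end{equation}
stopping at the first $u_n\ge L'$. For large $L_0$, all gaps are at most $1$. Let
\[
\Gamma=\{z(u_0),\dots,z(u_n)\}\cup\{e^{-1/(2H)}\}.
\]
Its size is at most
\[
2+\frac1{\pi(1-\delta)}\int_0^{L'+1}\sigma(u+1)\,du\le\frac{(L+C\log L)^2}{(1-\delta)p\pi^2}.
\]
The factor $e^{-y}$ has horizon at most $1+1/y$, so all horizons in $\Gamma$ are at most $2H+1$.

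\emph{Step 2: a bound on the strip.} Fix an instance and a reward. Put $\epsilon=\max_{\gamma\in\Gamma}D_p(\gamma)$ and $E=8h^{1/p}\epsilon$. The function $\bar\tau(x)=(1-x)\sum_tx^t\tau_t$ is nondecreasing on $(0,1)$. By Lemma~\ref{lem:back}, $\bar\tau(\gamma)\le(2H_\gamma)^{1/p}\epsilon$ for $\gamma\in\Gamma$.

For real $u\le L$, the first node $u_j\ge u$ gives a factor $z(u_j)\ge z(u)$ with horizon at most $1+he^{u_++1}\le4he^{u_+}$. For every real $u$, the factor $e^{-1/(2H)}\ge z(u)$ has horizon at most $2he^L$. Hence
\begin{equation}\label{eq:realbound}
\bar\tau(z(u))\le E\,e^{\min\{u_+,L\}/p}\qquad(u\in\mathbb R).
\end{equation}
Define the holomorphic function
\[
F(w)=(1-z(w))\sum_tz(w)^t\,\langle r,\mu_t^\pi-\mu_t^{\pi_E}\rangle\qquad(w\in\Sigma).
\]
For real $u$ and $\beta=z(u)$, it equals $(V_\beta^\pi-V_\beta^{\pi_E})/H_\beta$, and $|F(u)|\le\bar\tau(z(u))$. By Eq.~\eqref{eq:xu}, $|F(u_j)|\le\sqrt2\,\epsilon$ at every node.

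Let $w=u+iv$. From $1-e^{-\zeta}=\zeta\int_0^1e^{-\zeta x}dx$ we get
\[
\frac{|1-z(w)|}{1-|z(w)|}\le\frac{|\zeta(w)|}{\operatorname{Re}\zeta(w)}\le\frac1{\cos v}.
\]
Since $|z(w)|=z(u-\log\cos v)$, Eq.~\eqref{eq:realbound} yields
\begin{equation}\label{eq:strip}
|F(u+iv)|\le\frac{\bar\tau(|z(w)|)}{\cos v}\le\frac{E\,e^{u_+/p}}{\cos^2v}.
\end{equation}

\emph{Step 3: locating the maximum.} Let $G(w)=F(w)\exp(-e^{w-L}/L)$ and $M=\sup_{\mathbb R}|G|$. The new factor has modulus at most $1$ on $\Sigma$. It is at least $e^{-1/L}$ for real $u\le L$, and at most $e^{-L}$ for real $u\ge L'$. By Eq.~\eqref{eq:realbound}, $|G(u)|\le E$ for real $u\notin[0,L']$. So either $M\le E$, or $M>E$ and the supremum is attained at some $u^*\in[0,L']$.

\emph{Step 4: a nearby node detects the maximum.} In the second case, set
\[
g(w)=e^{-w^2}\,G(u^*+w)/G(u^*).
\]
By Eq.~\eqref{eq:strip} and $M>E$, this function satisfies the hypotheses of Lemma~\ref{lem:cos} with $K=Ce^{u^*/p}$. Take $\sigma=\sigma(u^*)\le CL$. Then $\xi=C\sigma^2L^{-6}\le CL^{-4}$.

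On the gap containing $u^*$ we have $\sigma(u+1)\ge\sigma(u^*)$. By Eq.~\eqref{eq:nodes}, one of its endpoints $u_j$ satisfies $\sigma(u^*)|u_j-u^*|\le\pi(1-\delta)/2$. Since $\delta\ge1/L$, for large $L_0$ we get
\[
\frac{\sqrt2\,\epsilon}M\ge g(u_j-u^*)\ge\sin\frac{\pi\delta}2-\frac C{L^2}\ge\frac\delta2 .
\]
In both cases $M\le\epsilon\max\{8h^{1/p},3/\delta\}$. For real $u\le L$ we conclude that
\[
|F(u)|\le e^{1/L}M\le9\epsilon\max\{h^{1/p},1/\delta\}=9\epsilon\max\{(2He^{-L})^{1/p},1/\delta\}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:all}}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Upper bound.} Let $\epsilon$ be the supremum of $D_p$ over all discount factors. Use the notation of Eq.~\eqref{eq:rep} with $\gamma=e^{-1/T}$, so that $H_\gamma\le2T$. Put $\psi(x)=\langle r,\mu_{t(x)}^\pi-\mu_{t(x)}^{\pi_E}\rangle$. Since $\tau$ is nonincreasing, $x\tau(x)^p\le\int\tau^p\le4T\epsilon^p$. Combining this with Eq.~\eqref{eq:rep} at $\alpha=j+2$, for integers $j\ge0$, gives
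\begin{equation}\label{eq:mom}
|x\psi(x)|\le(4T)^{1/p}\epsilon,\qquad
\Bigl|\int_0^1x^{j+1}\psi(x)\,dx\Bigr|\le\frac{D_1(\gamma^{j+2})}{j+2}\le\epsilon .
\end{equation}
Let $\chi(x)=x^{-2}$ on $(1/e,1]$ and $\chi=0$ on $[-1,1/e]$. Each interval $(\gamma^{t+1},\gamma^t]$ has mass $1/T$ under $dx/x$, so
\[
J_T^\pi-J_T^{\pi_E}=T\int_0^1\chi(x)\,x\psi(x)\,dx .
\]

For $n\ge1$, the Jackson kernel is an even trigonometric polynomial of degree at most $n$ that is a probability density on $[-\pi,\pi]$ with first absolute moment at most $C/n$ \citep{devore}. Convolving $\chi(\cos\vartheta)$ with it gives $Q(\cos\vartheta)$ for a polynomial $Q$ of degree at most $n$. Because $\chi$ has bounded variation, $\int_0^1|\chi-Q|\le C/n$. The Chebyshev coefficients of $Q$ are at most $2e^2$ in modulus. By the three-term recurrence, the $j$th Chebyshev polynomial has coefficient norm at most $3^j$. Hence $\|Q\|\le C3^n$.

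Writing $\chi=(\chi-Q)+Q$ and using Eq.~\eqref{eq:mom}, we get
\[
|J_T^\pi-J_T^{\pi_E}|\le CT\epsilon\,\bigl(T^{1/p}/n+3^n\bigr).
\]
The choice $n=\lceil(\log T)/4\rceil$ proves the upper bound.

\emph{Lower bound.} The trivial instance handles bounded $T$, so let $T$ be large and put $n=\lceil\log T\rceil$. The uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree less than $n$ is at least $c/n$ \citep{bernstein}. By the Hahn--Banach and Riesz theorems, there is a real signed measure $\nu$ on $[-1,1]$ with $|\nu|([-1,1])=1$ that annihilates these polynomials and has $\int|x|\,d\nu\ge c/n$. Define
\[
j(x)=\lfloor T(1+x/4)\rfloor\ge T/2,\qquad f(z)=\int z^{j(x)}\,d\nu(x).
\]
Then $f$ is a real polynomial with $\|f\|\le1$. For every $\gamma\in(0,1)$,
\[
(1-\gamma)\bar f(\gamma)\le(1-\gamma)\gamma^{T/2}\le2/T.
\]

Write $\gamma=e^{-y/T}$ with $y>0$. Removing the floor changes $\gamma^{j(x)}$ by at most $(y/T)e^{-y/2}\le1/T$. Taylor's theorem at $x=0$ gives
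\[
\Bigl|\int e^{-y(1+x/4)}d\nu\Bigr|\le e^{-3y/4}\,\frac{(y/4)^n}{n!}\le3^{-n}\le\frac1T .
\]
Thus $|f(\gamma)|\le2/T$. Lemma~\ref{lem:real} with $b=1$ gives deterministic policies with $D_p(\gamma)^p\le2/T$ for every $\gamma$.

On the other hand, $(T-1-j(x))_+$ is within $1$ of $\frac T4(-x)_+=\frac T8(|x|-x)$. Since $\nu$ annihilates $x$, the reward of Lemma~\ref{lem:real} satisfies
\[
J_T^\pi-J_T^{\pi_E}\ge\frac12\Bigl(\frac T8\int|x|\,d\nu-1\Bigr)\ge\frac{cT}{\log T}.
\]
Dividing by $(2/T)^{1/p}$ completes the proof.
\end{proof}

\end{document}
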